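# THE EXACT PRICE OF CONCEPT DISTORTION IN CONCEPT BOTTLENECK CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Concept Bottleneck Model (CBM) with insufficient concepts has to distort them in order to predict labels accurately. The work that introduced the Decoupling Concept Bottleneck Model (DCBM) formulated this dilemma for least-squares labels, through a lower bound that grows with the number of missing concepts. In this paper, we determine how severe the dilemma can be for classification with $K$ classes, assuming squared concept error, an unrestricted real-valued encoder and a linear head. Let $\lambda$ be the smallest eigenvalue of the concept covariance. We show that the infimal concept error at zero label error is at most $(1-1/K)\lambda$ for every labeling. For every concept distribution with finite variance, it equals this value when the label is uniform and independent of the concepts. The lower bound follows from a geometric inequality: distances to the regions of a linear classifier dominate distances to the half-spaces along a suitable random spanning tree of the classes. For Gaussian concepts with such labels, we also determine the entire trade-off curve, among all heads with convex regions. Finally, under a fourth-moment condition, DCBM pays the same price on such labels as its label loss and Jensen-Shannon penalty tend to zero.

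## 1 INTRODUCTION

A Concept Bottleneck Model (Koh et al., 2020) predicts annotated concepts from the input and then predicts the label from these predictions. When the annotations do not determine the label, joint training can hide the missing information in the concept values. The paper *Decoupling Concept Bottleneck Model*, cited below as the DCBM paper, describes this as a trade-off between concept and label distortions. It adds an implicit branch to carry the missing information, and restrains that branch with a Jensen-Shannon (JS) penalty.

However, the size of the trade-off is left open in the setting where these models are evaluated. The bound in the DCBM paper concerns real-valued labels, and it assumes fewer label coordinates than known or missing concepts. Its experiments concern classification, with 200 classes and between 11 and 112 concepts on the CUB dataset. A classifier only needs to place each concept vector in the correct region. Hence it is unclear whether the necessary distortion keeps growing as classes are added or concepts are removed.

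We show that the distortion has a ceiling, and we compute the ceiling exactly. A head can stack all its decision boundaries along the direction in which the concepts vary least, so the encoder never has to sacrifice more than this direction. The difficulty is to prove that no other arrangement of $K$ regions is cheaper, in any dimension and for any concept distribution. Splitting the classes into pairs accounts for only $\lfloor K/2\rfloor$ boundaries. We account for $K-1$ by building an electrical network on the weight vectors of the head.

Our contributions are the following. They all concern squared concept error and an unrestricted encoder.

• **Exact price.** For linear heads and every concept distribution with finite variance, the largest price of zero label error over all labelings is $(1-1/K)\lambda$. No relation between $K$ and the number of concepts is needed.

• **Spanning-tree bound.** For arbitrary labels, the price with a linear head is at least the weight of a minimum spanning tree of two-class prices.

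• **Complete Gaussian trade-off.** For equally likely Gaussian classes with a common covariance, whose means coincide or lie on a line of least variance, we find the optimal value of the joint objective for every concept weight. It is the same for linear heads and for all heads with convex regions.

• **Limits of decoupling.** Under a fourth-moment condition, and for uniform labels independent of the concepts, the implicit branch of DCBM saves nothing in the limit of vanishing label loss and JS penalty.

## 2 THEORETICAL RESULTS

We first fix the model and then state the main theorem.

### 2.1 CONCEPT BOTTLENECK CLASSIFIERS

An input $X$ determines a concept vector $C\in\mathbb R^d$ and a label $Y\in[K]$, where $K\ge2$. An encoder outputs $Z=g(X)\in\mathbb R^d$, and a head outputs $\hat Y=f(Z)$. The region of class $j$ is $R_j=f^{-1}(j)$.

The head is *linear* if it selects the largest of the scores $h_j(z)=\langle w_j,z\rangle+b_j$, with ties going to the smallest index. It is *convex* if all its regions are convex. Linear heads are convex. The two errors are

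$$\mathcal E_C=\mathbb E\|Z-C\|^2,\qquad \mathcal E_Y=\Pr(\hat Y\ne Y),$$

and the *price* of the task is

$$\Pi=\inf\{\mathcal E_C:\ g\text{ arbitrary},\ f\text{ linear},\ \mathcal E_Y=0\}.$$

We write $\lambda$ for the smallest eigenvalue of $\operatorname{Cov}(C)$. The concepts are *uninformative* if $Y$ is uniform and independent of $C$. Throughout, $a_+=\max(a,0)$, $a_-=(-a)_+$, and $N$ is a standard normal variable.

### 2.2 MAIN THEOREM

A condensed statement follows. The full versions are Theorems 3 and 5 in Appendix C.

**Theorem 1 (Informal).** *Suppose that $C$ has finite variance. For every labeling,*

$$\Pi\le\Big(1-\frac1K\Big)\lambda, \tag{1}$$

*and equality holds whenever the concepts are uninformative. If they are uninformative and Gaussian with $\lambda>0$, then for every $\alpha>0$,*

$$\inf_{g,f}\ (\mathcal E_Y+\alpha\mathcal E_C)=\Big(1-\frac1K\Big)\,\mathbb E\min\{1,\alpha\lambda N^2\}, \tag{2}$$

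*whether $f$ ranges over linear heads or over convex heads.*

On the one hand, (1) limits every possible lower bound for this problem. With $d$ binary concepts, the price per concept is at most $1/(4d)$, however many concepts are missing. On the other hand, the equality case shows that (1) cannot be improved for any concept distribution. Thus the hardest labeling depends on the concept distribution through a single eigenvalue.

## 3 METHODOLOGY

The upper bound is a construction. The lower bounds use a spanning-tree inequality for general concepts and a heat-flow comparison for Gaussian concepts.

### 3.1 THE COLLAPSING HEAD

Let $u$ be a direction of least variance. We assign thin slabs orthogonal to $u$, all close to $\mathbb EC$, to $K-2$ of the classes. The other two classes receive the half-spaces on either side. The encoder moves each concept vector along $u$ into its region.

A slab class loses all of its variation along $u$, while a half-space class loses only one side of it. A good choice of the two half-space classes therefore saves at least $\lambda/K$. The details are in Appendix B.1.

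### 3.2 THE SPANNING-TREE INEQUALITY

For classes with $w_i\neq w_j$, define

$$\ell_{ij}(x)=\frac{h_i(x)-h_j(x)}{\|w_i-w_j\|}.$$

Then $\ell_{ij}(x)_+$ is the distance from $x$ to the half-space on which $j$ scores at least as high as $i$. The distance from $x$ to $R_j$ is at least the largest of these numbers. The next theorem allows us to add their squares instead.

**Theorem 2.** *Let $S$ be a nonempty set of classes with distinct weight vectors. There is a random spanning tree $T$ of $S$, whose law depends only on the weight vectors, with the following property. For all $j\in S$, all $x\in\mathbb R^d$, and all $z$ with $h_j(z)=\max_{i\in S}h_i(z)$,*

$$\|x-z\|^2\ \ge\ \mathbb E_T\sum_{i:\,\{i,j\}\in T}\ell_{ij}(x)_+^2. \tag{3}$$

The proof is in Appendix B.2. To see why (3) is useful, sum it over $j$. Since $\ell_{ji}=-\ell_{ij}$, the two ends of an edge together contribute $\ell_{ij}(x)^2$. At $x=C$ this has expectation at least $\lambda$, and every spanning tree of $[K]$ has $K-1$ edges.

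**Randomness is necessary.** Take zero biases and three weight vectors forming an equilateral triangle centered at the origin. Any fixed tree has a vertex $j$ of degree two. At $x=-w_j/\|w_j\|$ and $z=0$, the left side of (3) is $1$, whereas the sum is $3/2$.

### 3.3 THE HEAT-FLOW COMPARISON

When label errors are allowed, the encoder leaves distant points where they are. We then need the whole distribution of $\operatorname{dist}(C,R_Y)$. For Gaussian concepts, we add the noise gradually and compare the distance to $R_Y$ with a one-dimensional Brownian motion. The comparison loses only while the noisy point lies in its own region, and the Bayes error limits how often this happens.

One consequence is a reverse isoperimetric inequality.

**Corollary 1.** *Let $R_1,\dots,R_K\subset\mathbb R^d$ be pairwise disjoint convex sets and let $G\sim\mathcal N(0,I_d)$. For every $r>0$,*

$$\sum_{j=1}^K\Pr\big(\operatorname{dist}(G,R_j)\le r\big)\le1+(K-1)\Pr(|N|\le r).$$

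*The bound is approached by the regions of the collapsing head.*

## 4 CONSEQUENCES: CONCEPT/LABEL LEARNING

The results of this section use two more quantities. Let $\Delta$ be the total variation distance between the law of $(C,Y)$ and the law of $C$ paired with an independent uniform label. We say that $C$ has *kurtosis at most* $\kappa$ if its fourth moments are finite and $\mathbb E\,\ell(C)^4\le\kappa\,(\mathbb E\,\ell(C)^2)^2$ for all affine $\ell$. Gaussian vectors and independent fair bits satisfy this with $\kappa=3$ in every dimension. The proofs are in Appendix C.2.

### 4.1 THE NUMBER OF MISSING CONCEPTS

Consider the classification version of the generator in the DCBM paper,

$$Y=\arg\max_j\,(W_1C+W_2C')_j .$$

Here $C'\sim\mathcal N(0,I_{d_2})$ contains the missing concepts and is independent of $C$. The entries of $W_1$ and $W_2$ are i.i.d. centered Gaussians, and they are fixed before the data are drawn.

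**Corollary 2.** *Fix $K$ and a law of $C$ with finite kurtosis. The price never exceeds $(1-1/K)\lambda$, and it converges to this value in probability as $d_2\to\infty$.*

The distortion therefore saturates, and its limit is explicit even when there are more classes than known concepts.

### 4.2 WEIGHT OF THE IMPLICIT BRANCH

DCBM adds an implicit score vector $s(X)$ to the explicit scores $h(Z)$ of a linear head. We allow $s$ to be arbitrary. Put $p=\operatorname{softmax}(h(Z)+s(X))$ and $q=\operatorname{softmax}(h(Z))$. The label loss and the JS penalty, in nats, are

$$\mathcal L_1=\mathbb E[-\log p_Y],\qquad \mathcal L_3=\mathbb E\,\mathrm{JS}(p\,\|\,q).$$

**Corollary 3.** *Suppose that $C$ has kurtosis at most $\kappa$. For every $\eta>0$,*

$$\lambda\Big[1-\frac1K-3\kappa^{1/3}(8\eta+\Delta)^{1/3}\Big]\ \le\ \inf_{\mathcal L_1+\mathcal L_3\le\eta}\mathcal E_C\ \le\ \lambda\Big(1-\frac1K\Big).$$

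*The upper bound holds already for models with $s\equiv0$, and hence with $\mathcal L_3=0$.*

For uninformative concepts, the two bounds meet as $\eta\to0$. Thus any fixed saving in concept error forces a positive label loss or JS penalty.

The upper bound also limits what the JS penalty can certify. On uninformative binary concepts, a DCBM can have zero JS penalty, zero label error, and squared error below $1/(4d)$ per concept. Yet its accuracy drops to $1/K$ once an expert replaces $Z$ by the true concepts.

## 5 DISCUSSION AND CONCLUSION

We have found the exact worst-case price of zero label error for linear concept bottleneck classifiers, and the full trade-off for a family of Gaussian tasks. The analysis has three limitations. (1) It uses squared error on the values passed to the head. It does not cover thresholded concept accuracy, or a concept loss applied after a sigmoid that the head bypasses. (2) The encoder is unrestricted, so the upper bounds say what a model can represent and make no claim about training. (3) For non-Gaussian concepts at positive label error, we prove a stability bound but not the exact curve.

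We leave two questions open. Does the lower bound $(1-1/K)\lambda$ for uninformative concepts hold for all convex heads, without the Gaussian assumption? What is the exact price when the classes have unequal frequencies?

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Appendices B and C contain all proofs.

## A RELATED WORKS

**Distortion and Leakage in CBMs.** The DCBM paper is the closest earlier work, and the question of a quantitative concept/label trade-off is taken from it. Mahinpei et al. (2021) and Havasi et al. (2022) show that soft concept values can carry unintended label information, and Parisini et al. (2025) measure it through mutual information. Espinosa Zarlenga (2026) argues that some leakage is needed when concepts are incomplete. Saralajew et al. (2026) observe that joint training on CUB gains label accuracy at the expense of concept accuracy. Parisini et al. (2026) compute the best accuracy available from undistorted concepts in a binary linear-Gaussian model. In contrast, we optimize over the distortion itself.

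**Distance to Separability.** For two classes, the cost of moving points across a hyperplane is studied by Carrizosa & Plastria (2008) and Aronov et al. (2010). Our two-class prices are costs of this type. Akopyan & Karasev (2011) prove additive inequalities for the regions of linear classifiers, which concern inradii rather than distances.

**Laplacians and Simplices.** The optimization problem in Lemma 2 and its optimality conditions are known. They appear in Pavez & Ortega (2020, Proposition 1) and in the estimation theory of Röttger et al. (2021). We were led to this problem by the volume of a finite metric space defined by Feige (2000). The underlying correspondence between networks and simplices is due to Fiedler and is surveyed by Devriendt (2020). Our contribution is to derive the distance inequality (3) from these conditions.

**Gaussian Partitions.** Milman & Neeman (2018) minimize the Gaussian perimeter of a partition, while Ball (1993) and Nazarov (2003) bound the maximal perimeter of one convex set. Corollary 1 is an upper bound for several convex sets at every radius. Its proof uses semigroup interpolation, a standard technique (see Bakry & Ledoux, 1996).

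## B DETAILS OF THE TWO LINEAR CONSTRUCTIONS

### B.1 THE COLLAPSING HEAD

**Lemma 1.** *Suppose that $C$ has finite variance. For every $\epsilon>0$ there are an encoder and a linear head such that $\mathcal E_C\le(1-1/K)\lambda+\epsilon$ and $h_Y(Z)-\max_{i\neq Y}h_i(Z)$ is bounded below by a positive constant.*

**Proof** Let $u$ be a unit eigenvector of $\operatorname{Cov}(C)$ for $\lambda$. Put $\ell(z)=\langle u,z-\mathbb EC\rangle$ and $V=\ell(C)$, so that $\mathbb EV^2=\lambda$. Over a uniformly random ordered pair $(a,b)$ of distinct classes, the quantity

$$\mathbb E\big[V_-^2\mathbf 1_{Y=a}+V_+^2\mathbf 1_{Y=b}\big] \tag{4}$$

has mean $\lambda/K$. Relabel the classes so that it is at least $\lambda/K$ for $(a,b)=(1,K)$.

For $\nu>0$, put $t_j=j\nu$ and $h_j(z)=2t_j\ell(z)-t_j^2$. This head selects the $t_j$ nearest to $\ell(z)$. Let $Z=C+(V'-V)u$, where

$$V'=\begin{cases}\min(V,t_1),&Y=1,\\ t_Y,&1<Y<K,\\ \max(V,t_K),&Y=K.\end{cases}$$

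For $i\ne Y$ we have $h_Y(Z)-h_i(Z)=(V'-t_i)^2-(V'-t_Y)^2\ge\nu^2$. As $\nu\to0$, dominated convergence shows that $\mathcal E_C=\mathbb E(V'-V)^2$ tends to $\lambda$ minus the quantity (4). This limit is at most $(1-1/K)\lambda$. $\square$

### B.2 THE SPANNING TREE

For weights $\omega_e\ge0$ on the edges of the complete graph on $S$, let

$$\Omega(\omega)=\sum_T\prod_{e\in T}\omega_e,$$

where the sum runs over spanning trees. We use Kirchhoff's matrix-tree theorem: for each $j\in S$, $\Omega(\omega)$ is the determinant of the weighted graph Laplacian with row and column $j$ deleted.

**Lemma 2.** *Let $(w_j)_{j\in S}$ be distinct vectors, $|S|\ge2$, and put $D_{ij}=\|w_i-w_j\|^2$. There are weights $\omega_{ij}=\omega_{ji}\ge0$ with the following properties.*

*(a) Some random spanning tree $T$ satisfies $\Pr(\{i,j\}\in T)=\omega_{ij}D_{ij}$ for all $i\neq j$.*

*(b) For every $j\in S$ and all numbers $a_i\ge0$,*

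$$\Big\|\sum_{i\ne j}\omega_{ij}a_i(w_i-w_j)\Big\|^2\le\sum_{i\ne j}\omega_{ij}a_i^2 .$$

**Proof** The function $\Omega(\omega)\exp(-\sum_e\omega_eD_e)$ is continuous on the nonnegative orthant and is positive somewhere. It tends to zero at infinity because every $D_e$ is positive. Let $\omega$ be a maximizer. Then $\Omega(\omega)>0$, and the first-order conditions are

$$\frac{\partial\log\Omega}{\partial\omega_e}\le D_e,\qquad\text{with equality if }\omega_e>0. \tag{5}$$

Firstly, draw $T$ with probability $\prod_{e\in T}\omega_e/\Omega(\omega)$. Then $\Pr(e\in T)=\omega_e\,\partial\log\Omega/\partial\omega_e=\omega_eD_e$, which proves (a).

Next, fix $j$. The reduced Laplacian $L$, indexed by $S\setminus\{j\}$, has the quadratic form

$$\xi^\top L\xi=\sum_{i\ne j}\omega_{ij}\xi_i^2+\sum_{\{i,l\}\not\ni j}\omega_{il}(\xi_i-\xi_l)^2. \tag{6}$$

It is positive semidefinite with determinant $\Omega(\omega)>0$, so it is positive definite. Let $\Gamma=L^{-1}$. Differentiating $\log\det L$ gives, for distinct $i,l\neq j$,

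$$\frac{\partial\log\Omega}{\partial\omega_{ij}}=\Gamma_{ii},\qquad \frac{\partial\log\Omega}{\partial\omega_{il}}=\Gamma_{ii}+\Gamma_{ll}-2\Gamma_{il}.$$

Suppose that $\omega_{ij}>0$ and $\omega_{lj}>0$. By (5), $D_{ij}=\Gamma_{ii}$, $D_{lj}=\Gamma_{ll}$ and $D_{il}\ge\Gamma_{ii}+\Gamma_{ll}-2\Gamma_{il}$. Thus

$$\langle w_i-w_j,\,w_l-w_j\rangle=\tfrac12(D_{ij}+D_{lj}-D_{il})\le\Gamma_{il}. \tag{7}$$

This also holds, with equality, when $i=l$.

Put $y_i=\omega_{ij}a_i$. These numbers are nonnegative and vanish when $\omega_{ij}=0$. Using (7) and then (6), we obtain

$$\begin{aligned}
\Big\|\sum_{i\neq j} y_i(w_i-w_j)\Big\|^2&\le y^\top\Gamma y=\max_\xi\,(2y^\top\xi-\xi^\top L\xi)\\
&\le\max_\xi\sum_{i\neq j}\omega_{ij}(2a_i\xi_i-\xi_i^2)=\sum_{i\neq j}\omega_{ij}a_i^2 .
\end{aligned}$$

This proves (b). $\square$

**Proof of Theorem 2** The case $|S|=1$ is trivial. Otherwise, take $\omega$ and $T$ from Lemma 2, and put

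$$a_i=(h_i(x)-h_j(x))_+,\qquad A=\sum_{i\ne j}\omega_{ij}a_i^2 .$$

By (a), $A$ is the right side of (3). Since $h_i(z)\le h_j(z)$, we have $h_i(x)-h_j(x)\le\langle w_i-w_j,x-z\rangle$. Multiply this by $\omega_{ij}a_i$ and sum over $i$. The Cauchy–Schwarz inequality and (b) give

$$A\le\Big\langle\sum_{i\ne j}\omega_{ij}a_i(w_i-w_j),\ x-z\Big\rangle\le\sqrt A\,\|x-z\|.$$

Hence $A\le\|x-z\|^2$. $\square$

## C THEORETICAL RESULTS

This appendix states the full theorems and proves them together with the corollaries.

### C.1 ASSUMPTIONS

**Assumption 1.** *The variables $C$ and $Y$ are functions of $X$, $\mathbb E\|C\|^2<\infty$, and each class has positive probability.*

**Assumption 2.** *The encoder may be any measurable map into $\mathbb R^d$. The head is measurable, and it is linear unless stated otherwise.*

Any joint law of $(C,Y)$ meeting the moment and class conditions is allowed, by taking $X=(C,Y)$. Assumption 2 corresponds to the universal approximation assumption of the DCBM paper. The lower bounds remain valid for any smaller family of encoders.

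**Definition 1.** *An affine function is normalized if its gradient has length one. The two-class price of distinct classes $i,j$ is*

$$\Pi_{ij}=\inf_{\ell\ \text{normalized}}\mathbb E\big[\mathbf 1_{Y=j}\,\ell(C)_+^2+\mathbf 1_{Y=i}\,\ell(C)_-^2\big].$$

Every normalized $\ell$ satisfies $\mathbb E\,\ell(C)^2\ge\lambda$, and some normalized $\ell$ attains equality.

### C.2 MAIN RESULTS

**Theorem 3 (Exact price).** *Under Assumptions 1 and 2,*

$$\min_{T}\sum_{\{i,j\}\in T}\Pi_{ij}\ \le\ \Pi\ \le\ \Big(1-\frac1K\Big)\lambda,$$

*where $T$ ranges over the spanning trees of $[K]$. If the concepts are uninformative, all three quantities are equal.*

**Proof** The upper bound is Lemma 1.

For the lower bound, fix any encoder and linear head, and let $\psi_j=\Pr(Y=\hat Y=j\mid C)$. Let $S$ be a nonempty set of classes whose regions are nonempty. Their weight vectors are distinct: if $w_i=w_j$, then $h_i-h_j$ is constant and one of the two classes is never selected.

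On the event $\{Y=\hat Y=j\}$, apply Theorem 2 with $x=C$ and $z=Z$. Taking expectations, summing over $j\in S$ and using $\ell_{ji}=-\ell_{ij}$, we obtain

$$\mathcal E_C\ \ge\ \mathbb E_T\sum_{\{i,j\}\in T}\mathbb E\big[\psi_j\,\ell_{ij}(C)_+^2+\psi_i\,\ell_{ij}(C)_-^2\big]. \tag{8}$$

If $\mathcal E_Y=0$, then every region is nonempty and $\psi_j=\Pr(Y=j\mid C)$. With $S=[K]$, the term of the edge $\{i,j\}$ is at least $\Pi_{ij}$, which proves the lower bound.

For uninformative concepts, $\Pi_{ij}=\frac1K\inf_\ell\mathbb E\,\ell(C)^2=\lambda/K$. Every spanning tree then has weight $(K-1)\lambda/K$. $\square$

**Theorem 4 (Stability).** *Under Assumptions 1 and 2, suppose that $C$ has kurtosis at most $\kappa$. Every encoder and linear head satisfy*

$$\mathcal E_C\ge\lambda\Big[1-\frac1K-3\kappa^{1/3}(\mathcal E_Y+\Delta)^{1/3}\Big].$$

**Proof** Put $\epsilon=\mathcal E_Y+\Delta$. Since $\kappa\ge1$, we may assume $\epsilon<1$, as otherwise the bound is negative or zero. Let $\pi_j=\Pr(Y=j\mid C)$ and $\epsilon_j=\mathbb E(1-K\psi_j)_+$. Because $\psi_j\le\pi_j$,

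$$\frac1K\sum_j\epsilon_j\le\sum_j\mathbb E\Big(\frac1K-\pi_j\Big)_++\sum_j\mathbb E(\pi_j-\psi_j)=\Delta+\mathcal E_Y=\epsilon .$$

Fix $0<\zeta<1$ and let $S=\{j:\epsilon_j\le\zeta\}$. Markov's inequality gives $|S|\ge K(1-\epsilon/\zeta)$. Every class in $S$ has a nonempty region, since otherwise $\epsilon_j=1$.

For distinct $i,j\in S$, put $\chi=1-\min\{1,K\psi_i,K\psi_j\}$. Then $0\le\chi\le1$ and $\mathbb E\chi^2\le\mathbb E\chi\le2\zeta$. By Cauchy–Schwarz, every normalized $\ell$ satisfies

$$\mathbb E[\chi\,\ell(C)^2]\le\sqrt{2\kappa\zeta}\ \mathbb E\,\ell(C)^2 .$$

The term of the edge $\{i,j\}$ in (8) is therefore at least

$$\frac1K\,\mathbb E\big[(1-\chi)\ell_{ij}(C)^2\big]\ge\frac\lambda K\big(1-\sqrt{2\kappa\zeta}\big)_+ .$$

A spanning tree of $S$ has $|S|-1$ edges. Hence

$$\mathcal E_C\ge\lambda\Big(1-\frac1K-\frac\epsilon\zeta\Big)_+\big(1-\sqrt{2\kappa\zeta}\big)_+\ge\lambda\Big(1-\frac1K-\frac\epsilon\zeta-\sqrt{2\kappa\zeta}\Big),$$

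which also holds trivially when $S$ is empty. If $\epsilon>0$, take $\zeta=\epsilon^{2/3}\kappa^{-1/3}$ and use $1+\sqrt2<3$. If $\epsilon=0$, let $\zeta\to0$. $\square$

**Proof of Corollary 2** Rescaling the weights does not change $Y$, so let their variance be $1/d_2$. Then $W_1\to0$ and $W_2W_2^\top\to I_K$ in probability. For $d_2\ge K$, the matrix $W_2$ has rank $K$ almost surely, so each class has positive probability.

Given the weights and $C=c$, the score vector has law $\mathcal N(W_1c,W_2W_2^\top)$. For each $c$, its total variation distance from $\mathcal N(0,I_K)$ tends to zero in probability. Under $\mathcal N(0,I_K)$ the largest coordinate is uniformly distributed, so bounded convergence gives $\Delta\to0$ in probability. Now apply Lemma 1, and Theorem 4 with $\mathcal E_Y=0$. $\square$

**Proof of Corollary 3** For the upper bound, take the model of Lemma 1, set $s\equiv0$, and multiply all scores by $M$. Then $\mathcal L_3=0$, and the uniform margin gives $\mathcal L_1\to0$ as $M\to\infty$.

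For the lower bound, let $\hat Y$ be the prediction of the explicit scores alone. Pinsker's inequality gives $\mathrm{JS}(p\|q)\ge\frac12(p_Y-q_Y)^2$. If $\hat Y\ne Y$, then $q_Y\le\frac12$, and so

$$-\log p_Y+\mathrm{JS}(p\|q)\ge1-p_Y+\tfrac12\big(p_Y-\tfrac12\big)_+^2\ge\tfrac18 .$$

The explicit branch is thus a linear CBM with label error at most $8\eta$, and Theorem 4 applies. $\square$

We now turn to Gaussian concepts. Let $G\sim\mathcal N(0,I_d)$, and let the distance to the empty set be infinite. For $r>0$, let $\theta$ be the density of $r^2/N^2$. By the reflection principle, this is the law of the first time at which a standard Brownian motion reaches $r$.

**Lemma 3.** *For every convex $R\subset\mathbb R^d$, every $x\in\mathbb R^d$ and all $r,\sigma>0$,*

$$\Pr\big(\operatorname{dist}(x+\sigma G,R)>r\big)\ge\int_0^{\sigma^2}\theta(\sigma^2-t)\,\Pr(x+\sqrt t\,G\notin R)\,dt .$$

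**Proof** The claim is clear for $R=\varnothing$. Boundaries of convex sets are Lebesgue null, so we may assume that $R$ is nonempty and closed. Let $\rho=\operatorname{dist}(\cdot,R)$, and let $P$ be the metric projection onto $R$. We use the standard facts that $\rho$ is convex, $P$ is 1-Lipschitz, and $\nabla\rho(y)=(y-Py)/\rho(y)$ outside $R$.

For $s>0$, put $v(s,a)=\Pr(|a+\sqrt s\,N|>r)$. This function is smooth, even in $a$, and nondecreasing for $a\ge0$. It satisfies $v_s=\frac12v_{aa}$. Also $v(s,0)=\Pr(r^2/N^2<s)$, so $v_s(s,0)=\theta(s)$.

Let $U(s,y)=v(s,\rho(y))$. Since $v_a(s,0)=0$, the function $U$ is continuously differentiable in $y$, with

$$\nabla U(s,y)=\Big(\int_0^1v_{aa}(s,b\rho(y))\,db\Big)(y-Py).$$

For $s$ in a compact subset of $(0,\infty)$, all derivatives of $v$ are bounded. Hence $\nabla U$ is locally Lipschitz, and its derivatives grow at most linearly in $y$. This justifies the differentiation and the Gaussian integration by parts below.

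At almost every point outside $R$,

$$\operatorname{tr}\nabla^2U=v_{aa}(s,\rho)+v_a(s,\rho)\operatorname{tr}\nabla^2\rho\ \ge\ v_{aa}(s,\rho)=2\,\partial_sU,$$

because $\|\nabla\rho\|=1$, $v_a\ge0$ and $\rho$ is convex. In the interior of $R$, we have $\nabla^2U=0$ and $\partial_sU=\theta(s)$. Thus, almost everywhere,

$$\tfrac12\operatorname{tr}\nabla^2U-\partial_sU\ge-\theta(s)\mathbf 1_R .$$

For $0<t<\sigma^2$, let $F(t)=\mathbb E\,U(\sigma^2-t,\,x+\sqrt t\,G)$. Then

$$F'(t)=\mathbb E\Big[\frac{\langle G,\nabla U\rangle}{2\sqrt t}-\partial_sU\Big]=\mathbb E\Big[\tfrac12\operatorname{tr}\nabla^2U-\partial_sU\Big]\ge-\theta(\sigma^2-t)\Pr(x+\sqrt t\,G\in R). \tag{9}$$

As $t\downarrow0$,

$$F(t)\to v(\sigma^2,\rho(x))\ge v(\sigma^2,0)=\int_0^{\sigma^2}\theta(s)\,ds .$$

As $t\uparrow\sigma^2$, we have $F(t)\to\Pr(\rho(x+\sigma G)>r)$, since $\{\rho=r\}$ is the boundary of a convex set and is therefore null. Integrating (9) proves the lemma. $\square$

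**Theorem 5 (Gaussian trade-off).** *Under Assumption 1, let $C=\mu_Y+\xi$, where $\xi\sim\mathcal N(0,\Sigma_0)$ is independent of $Y$ and $\Sigma_0$ has smallest eigenvalue $\sigma^2>0$. For $t>0$, let $e(t)$ be the Bayes error of predicting $Y$ from $\mu_Y+\sqrt t\,G$, with $G$ independent of $Y$. Put $e(t)=0$ for $t\le0$.*

*(a) For all pairwise disjoint convex sets $R_1,\dots,R_K$ and all $r>0$,*

$$\Pr\big(\operatorname{dist}(C,R_Y)>r\big)\ge B(r):=\mathbb E\,e\big(\sigma^2-r^2/N^2\big).$$

*Consequently, every encoder and convex head satisfy, for every $\alpha>0$,*

$$\mathcal E_Y+\alpha\mathcal E_C\ge\int_0^1B\big(\sqrt{b/\alpha}\big)\,db .$$

*(b) Suppose also that $Y$ is uniform and $\mu_j=\mu+m_ju$, where $m_1\le\dots\le m_K$ and $u$ is a unit eigenvector of $\Sigma_0$ for $\sigma^2$. Put $\delta_j=(m_{j+1}-m_j)/2$. Then, over linear heads and also over convex heads,*

$$\inf_{g,f}\,(\mathcal E_Y+\alpha\mathcal E_C)=\frac2K\sum_{j=1}^{K-1}\mathbb E\min\big\{1,\ \alpha(\sigma N-\delta_j)_+^2\big\}. \tag{10}$$

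**Proof** (a) In distribution, $\xi=\sigma G+\xi'$, where $\xi'\sim\mathcal N(0,\Sigma_0-\sigma^2I)$ is independent of $(G,Y)$. Condition on $\xi'$. Apply Lemma 3 to $x=\mu_j$ and $R=R_j-\xi'$, and average over $j$ with the class probabilities. The translated sets are disjoint, so they extend to a classifier. Hence

$$\Pr(\mu_Y+\sqrt t\,G\notin R_Y-\xi'\mid\xi')\ge e(t).$$

The resulting lower bound is $\int_0^{\sigma^2}\theta(\sigma^2-t)e(t)\,dt=B(r)$.

For any encoder, we have pointwise

$$\mathbf 1_{\hat Y\ne Y}+\alpha\|Z-C\|^2\ge\min\{1,\alpha\operatorname{dist}(C,R_Y)^2\}.$$

The expectation of the right side is $\int_0^1\Pr\big(\operatorname{dist}(C,R_Y)>\sqrt{b/\alpha}\big)\,db$, which proves the second claim.

(b) For a uniform label, the nearest-mean rule is Bayes optimal. This gives

$$e(t)=\frac2K\sum_{j=1}^{K-1}\Pr(\sqrt t\,N>\delta_j)$$

for distinct means, and by continuity for all means. A Brownian motion that exceeds $r+\delta_j$ at time $\sigma^2$ must have reached $r$ earlier. The strong Markov property at that first passage gives

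$$\int_0^{\sigma^2}\theta(\sigma^2-t)\Pr(\sqrt t\,N>\delta_j)\,dt=\Pr(\sigma N>r+\delta_j).$$

Therefore $B(r)=\frac2K\sum_j\Pr(\sigma N>r+\delta_j)$, and (a) yields the lower bound in (10).

For the upper bound, use the linear head that selects the point $t_j=m_j+j\nu$ nearest to $\langle u,z-\mu\rangle$, where $\nu>0$. If $\alpha\operatorname{dist}(C,R_Y)^2<1$, let the encoder move $C$ along $u$ into $R_Y$, by at most $\operatorname{dist}(C,R_Y)+\nu$. Otherwise let $Z=C$.

As $\nu\to0$, $\operatorname{dist}(C,R_Y)$ converges to the distance from $\langle u,\xi\rangle$ to the interval $[-\delta_{Y-1},\delta_Y]$, where $\delta_0=\delta_K=\infty$. The variable $\langle u,\xi\rangle$ has the law of $\sigma N$, and each $\delta_j$ with $1\le j<K$ occurs as an endpoint for two classes. By bounded convergence, the limit superior of the objective is at most the right side of (10). $\square$

**Proof of Equation (2) and Corollary 1** When all means coincide, $\sigma^2=\lambda$ and every $\delta_j$ is zero, so (10) becomes (2). If moreover $C=G$, then $B(r)=(1-1/K)\Pr(|N|>r)$, and Theorem 5(a) rearranges to Corollary 1. For the collapsing head with $\nu\to0$, each of the $K-2$ slabs contributes $\Pr(|N|\le r)$. The two half-spaces together contribute $1+\Pr(|N|\le r)$, so the bound is approached. $\square$

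### C.3 DISCUSSION OF THE MAIN THEORY

**Relation to the Least-Squares Bound.** Our theorems concern classification, and they do not use Theorem 2 of the DCBM paper. One step in the proof of that theorem needs correction. Its Eq. (16) bounds $\|B_{22}W_2^\top\|_F$ below by $\sigma_{\min}(W_2)\|B_{22}\|_F$ for a $k\times d_2$ matrix $W_2$. This requires $W_2$ to be injective, whereas the theorem assumes $k<d_2$. For $B_{22}=I$, Gaussian $W_2$ and $d_2\gg k$, the claimed bound exceeds the true value by a factor of about $\sqrt{d_2/k}$. Theorem 3 and Corollary 2 confirm the qualitative dilemma for classification, with a price that saturates as concepts are removed.

**Bounded Concept Values.** Suppose that the concepts are binary and non-constant, and that $Z$ must lie in $[0,1]^d$. All lower bounds still apply. If $u$ is replaced by the coordinate direction of smallest variance, the encoder of Lemma 1 stays in the cube for small $\nu$, and the price is at most $(1-1/K)\min_m\operatorname{Var}(C_m)$. For uncorrelated concepts this minimum equals $\lambda$, so Theorem 3 holds unchanged.
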